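\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Il}{{}_aI_x^{\alpha}}
\newcommand{\Ir}{{}_xI_b^{\alpha}}
\newcommand{\Dl}{{}_aD_x^{\alpha}}
\newcommand{\Dr}{{}_xD_b^{\alpha}}
\newcommand{\D}{D^{\alpha}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\itshape Tonelli's Regularity Theorem and the Legendre Condition\\
of the Fractional Calculus of Variations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The direct method produces minimizers of fractional variational problems whose fractional derivative may be unbounded. The known necessary conditions require either a bounded derivative or upper growth bounds on the Lagrangian. In the classical calculus of variations this gap is closed by Tonelli's partial regularity theorem, whose proof uses local variations that do not exist in the fractional case. We show that, for every order $0<\alpha<1$, the fractional theorem is true for one unknown function and false for two or more. In the scalar case, with no upper growth bound and no convexity assumption, every minimizer of a coercive problem has locally bounded fractional derivative outside a closed null set and satisfies the Weierstrass and Legendre conditions almost everywhere. For regular Lagrangians it is smooth at the interior points outside that set. The Euler--Lagrange equation holds with an additional term, generated by a measure on the singular set, which need not vanish. For systems, every function of finite energy on a proper initial subinterval becomes the restriction of a minimizer after a smooth term, convex in the derivative, is added to the Lagrangian outside that subinterval.

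\medskip
\noindent\textbf{AMS Subject Classification:} 26A33; 49K05; 49N60; 49J45.
\end{abstract}


\section{Introduction}

Variational problems with derivatives of noninteger order were introduced by Riewe \cite{Riewe} to describe nonconservative forces. Lazo and Torres \cite{LT} pointed to optimality conditions, existence and regularity as the unfinished parts of the theory, and stated the Legendre condition $L_{vv}\ge0$ for minimizers of
\[
J[y]=\int_a^b L\left(x,y(x),\D y(x)\right)dx .
\]
Their argument uses a variation that vanishes, together with its fractional derivative, outside a small interval. Bourdin and Ferreira \cite{BF} showed that no such nontrivial variation exists, and proved the condition by other means for minimizers with $\D y\in L^\infty$. Yusubov, Yusubov and Mahmudov \cite{YYM1,YYM2} later treated the Legendre and Weierstrass conditions for piecewise continuous $\D y$.

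Existence theorems, however, only give $\D y\in L^p$. In \cite{Bourdin,BOT} they come with upper growth bounds on $L$ and its derivatives. For $\alpha=1$ no such bounds are needed. Tonelli \cite{Tonelli} proved that, if $L$ is smooth and superlinear with $L_{vv}>0$, then the derivative of a minimizer is continuous with values in $[-\infty,\infty]$. The minimizer is then smooth, and solves the Euler--Lagrange equation, on an open set of full measure. Clarke and Vinter \cite{CV} extended partial regularity to systems. Singular sets do occur, as shown by Ball and Mizel \cite{BM} and Davie \cite{Davie}, and mere continuity of $L$ is not enough for the theorem \cite{GP}.

The classical proofs replace the minimizer by a better function on a short interval. For $\alpha<1$ such a replacement also changes $\D y$ to the right of the interval. This includes the singular points, where an arbitrarily small change may make $J$ infinite. Thus the obstacle met in \cite{LT} also stands in the way of a regularity theory. To our knowledge, no fractional form of Tonelli's theorem has been proved or disproved.

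Here we settle the question for Lagrangians bounded below by $c_0|v|^p-C_0$ with $p>1/\alpha$. This is the range in which admissible functions are continuous and the boundary conditions make sense. The answer depends on the number $n$ of unknown functions.
\begin{itemize}
\item For $n=1$, Tonelli's theorem holds. Every minimizer satisfies the Weierstrass and Legendre conditions almost everywhere, whether or not $L$ is convex in $v$ (Theorem~\ref{thm:main}).
\item For $n=1$, the Euler--Lagrange equation holds with a correction given by a measure on the singular set. The usual equation can fail throughout an interval on which the minimizer is smooth (Theorem~\ref{thm:defect}).
\item For $n\ge2$, the Lagrangian on a subinterval $[a,c]$ imposes no restriction, other than finite energy, on the minimizer there (Theorem~\ref{thm:systems}). Partial regularity and the Legendre condition both fail.
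\end{itemize}

The main new tool is a maximum principle for the memory term of a fractional derivative along a level set (Lemma~\ref{lem:max}). It gives a modulus of continuity for solutions of $|\Dr\lambda|\le\Theta(|\lambda|)$, for an arbitrary function $\Theta$ and without any global bound on $\lambda$. Several other ingredients are borrowed. The use of logarithmic convexity of the kernel is familiar from Volterra equations \cite{GLS}. Auxiliary Lagrangians of slow growth appear in \cite{CV}, and relaxation by rapid oscillations is classical \cite{ET}. Lemma~\ref{lem:nonlocal} is a form of the known unique continuation and density properties of fractional operators \cite{BF,Bucur,DSV,GSU}. The penalty in Lemma~\ref{lem:pin} has the product form of Mani\`a's example \cite{Mania}.

Section~\ref{sec:2} recalls the fractional operators and formulates the problem. The scalar theorem is proved in Section~\ref{sec:3}. Section~\ref{sec:4} contains the counterexamples, and Section~\ref{sec:5} the conclusions.


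\section{The Fractional Operators and the Variational Problem}
\label{sec:2}

Throughout, $0<\alpha<1$, $1/\alpha<p<\infty$ and $c_\alpha=\alpha/\Gamma(1-\alpha)$.

\begin{definition}
The left and right Riemann--Liouville integrals of $f\in L^1(a,b)$ are
\[
\Il f(x)=\frac1{\Gamma(\alpha)}\int_a^x\frac{f(t)\,dt}{(x-t)^{1-\alpha}},
\qquad
\Ir f(x)=\frac1{\Gamma(\alpha)}\int_x^b\frac{f(t)\,dt}{(t-x)^{1-\alpha}} .
\]
The corresponding derivatives are $\Dl=\frac{d}{dx}\,{}_aI_x^{1-\alpha}$ and $\Dr=-\frac{d}{dx}\,{}_xI_b^{1-\alpha}$. For continuous $y$ we write $\D y=\Dl\,(y-y(a))$ for the Caputo derivative.
\end{definition}

We use the following standard facts and their mirror images \cite{SKM}. The operator $\Il$ is compact from $L^p(a,b)$ to $C([a,b])$, and $\D\,\Il w=w$. If $\eta\in C^1([a,b])$ and $\eta(a)=0$, then $\D\eta={}_aI_x^{1-\alpha}\eta'$ and $\eta=\Il\D\eta$. If $f\in L^1(a,b)$ is extended by zero and is $C^1$ near $x$, then Marchaud's formula holds:
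\begin{equation}
\label{eq:marchaud}
\Dr f(x)=c_\alpha\int_x^\infty\frac{f(x)-f(t)}{(t-x)^{1+\alpha}}\,dt .
\end{equation}
Now let $\eta=\Il w$ with $w\in L^p$, both extended by zero to the left of $a$. If $\eta$ vanishes on $(s,t)$, then
\begin{equation}
\label{eq:tail}
w(x)=-c_\alpha\int_a^s\frac{\eta(\xi)\,d\xi}{(x-\xi)^{1+\alpha}},\qquad s<x<t .
\end{equation}
Moreover, for all $x\in(a,b]$ and $\delta>0$, Fubini's theorem gives (see \cite[Section~6.1]{SKM})
\begin{equation}
\label{eq:trunc}
c_\alpha\int_\delta^\infty\frac{\eta(x)-\eta(x-s)}{s^{1+\alpha}}\,ds
=\int_0^\infty \mathcal K\Big(\frac s\delta\Big)\frac{w(x-s)}{s}\,ds,
\qquad
\mathcal K(t)=\frac{\sin\pi\alpha}{\pi}\left(t^\alpha-(t-1)_+^\alpha\right).
\end{equation}
The function $\mathcal K$ is positive and bounded, tends to zero at infinity, and satisfies $\int_0^\infty \mathcal K(t)\,dt/t=1$.

\begin{lemma}
\label{lem:nonlocal}
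Let $a\le s<t<b$.

\emph{(a)} If $w\in L^p$ and both $\eta=\Il w$ and $w$ vanish on $(s,t)$, then $\eta=0$ on $[a,s]$.

\emph{(b)} If $F\subset(t,b]$ is compact, then the restrictions to $F$ of the functions $\D\eta$, $\eta\in C_c^\infty(s,t)$, are dense in $C(F)$.
\end{lemma}

\begin{proof}
Let $\mu$ be a finite signed measure with compact support on one side of $(s,t)$, and suppose that $\int|x-\xi|^{-1-\alpha}d\mu(\xi)=0$ for all $x\in(s,t)$. Repeated differentiation at a point $x_0\in(s,t)$ shows that $|x_0-\xi|^{-1-\alpha}d\mu(\xi)$ annihilates all polynomials in $|x_0-\xi|^{-1}$. Hence $\mu=0$. In view of \eqref{eq:tail}, this gives (a), and it gives (b) by the Hahn--Banach theorem.
\end{proof}

Given $y_a,y_b\in\R^n$, we consider the problem
\begin{equation}
\label{eq:P}
J[y]=\int_a^bL\left(x,y,\D y\right)dx\longrightarrow\min,
\qquad
y\in\A=\left\{y=y_a+\Il u \,:\, u\in L^p(a,b;\R^n),\ y(b)=y_b\right\},
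\end{equation}
where the Lagrangian $L=L(x,y,v)$ satisfies
\begin{equation}
\label{eq:H}
L\in C^2\left([a,b]\times\R^n\times\R^n\right),
\qquad
L(x,y,v)\ge c_0|v|^p-C_0,\quad c_0>0 .
\end{equation}
The value $J[y]=+\infty$ is allowed.

\begin{remark}
A continuous function whose Riemann--Liouville derivative lies in $L^p$ vanishes at $a$. The Riemann--Liouville problem of \cite{LT} therefore corresponds to $y_a=0$.
\end{remark}

\begin{remark}
\label{rem:compact}
Every sequence in $\A$ with $\|\D y_k\|_p$ bounded has a subsequence such that $y_k\to y\in\A$ uniformly and $\D y_k\rightharpoonup\D y$ in $L^p$. If an integrand is continuous, bounded below and convex in $v$, then its integral is lower semicontinuous for this convergence \cite[Chapter~VIII]{ET}. We refer to these two facts as \emph{compactness}. In particular, \eqref{eq:P} has a solution when $L$ is convex in $v$.
\end{remark}


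\section{Regularity and Necessary Optimality Conditions}
\label{sec:3}

In this section $n=1$. The main theorem follows from four lemmas.

\subsection{An a priori estimate for the momentum}

The Euler--Lagrange equation controls the right derivative of the momentum $\lambda=L_v$ only where $\lambda$ is bounded. The first lemma will show that the remaining values of $\lambda$, however large, exert a bounded influence through the memory term.

\begin{lemma}
\label{lem:max}
Let $\phi\in C^1([a,b))\cap L^1(a,b)$ be extended to $[b,\infty)$ by a nonpositive constant, and assume that $Z=\{z\in[a,b):\phi(z)=0\}$ is compact. For $a\le x<s$, and for $x=s\in Z$, put
\[
T(s,x)=c_\alpha\int_s^\infty\frac{\phi(t)\,dt}{(t-x)^{1+\alpha}} .
\]
Let $A\ge0$. If $T(z,z)\le A$ for all $z\in Z$, then $T(z,x)\le A$ for all $z\in Z$ and $x\in[a,z]$.
\end{lemma}

\begin{proof}
We have $|\phi(t)|\le C(t-z)$ for $z\in Z$ and small $t-z>0$, uniformly in $z$. Hence $T$ is continuous on the compact set $\{(z,x):z\in Z,\ a\le x\le z\}$. Let $m$ be its maximum on this set, attained at $(z,x)$, and suppose that $m>A$. Then $x<z$ and $m>0$.

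Consider the continuous function $s\mapsto T(s,z)$ on $[z,\infty)$. It is at most $m$ on $Z$ and nonpositive on $[b,\infty)$. It is monotone on each component of $[z,b)\setminus Z$, because $\phi$ has constant sign there, and the endpoints of these components belong to $Z\cup\{b\}$. Therefore $T(s,z)\le m$ for all $s\ge z$.

The function $\varrho(t)=\big((t-z)/(t-x)\big)^{1+\alpha}$ increases strictly from $0$ to $1$ on $[z,\infty)$. By Fubini's theorem,
\[
m=c_\alpha\int_z^\infty\frac{\phi(t)\,\varrho(t)}{(t-z)^{1+\alpha}}\,dt
=\int_z^\infty\varrho'(s)\,T(s,z)\,ds\le m\,\varrho(b)<m,
\]
which is a contradiction.
\end{proof}

\begin{lemma}
\label{lem:cross}
Let $\Theta:[0,\infty)\to[0,\infty)$ be nondecreasing, $\gamma\in\R$ and $g\in L^\infty(a,b)$. Suppose that
\[
\lambda(x)=\gamma\,(b-x)^{\alpha-1}+\Ir g(x),\qquad |g|\le\Theta(|\lambda|)\quad\text{a.e.}
\]
Let $\ell>0$, $0<h\le1$ and $a\le x<z<b$, and put $A=\Theta(\ell+3)$ and $C=2/\Gamma(1+\alpha)$.

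\emph{(a)} If $\lambda(z)\le\ell$ and $\lambda(x)\ge\ell+h$, then $h\le CA\,(z-x)^\alpha$.

\emph{(b)} If $\lambda(z)\ge\ell$ and $\lambda(x)\le\ell-h$, then $h\le C\left(A+\ell\,(b-z)^{-\alpha}\right)(z-x)^\alpha$.

\noindent The same statements hold for $-\lambda$.
\end{lemma}

\begin{proof}
Assume first that $g\in C^\infty([a,b])$ and, in place of the bound by $\Theta$, that $|g|\le A$ wherever $|\lambda|\le\ell+1$. Put $\phi=\lambda-\ell$ on $[a,b)$ and $\phi=-\ell$ on $[b,\infty)$. The limit of $\lambda$ at $b$ is $0$ or $\pm\infty$, so the zero set $Z$ of $\phi$ is compact. By \eqref{eq:marchaud},
\begin{equation}
\label{eq:g}
g(\xi)=c_\alpha\int_\xi^\infty\frac{\phi(\xi)-\phi(t)}{(t-\xi)^{1+\alpha}}\,dt,\qquad a\le\xi<b .
\end{equation}
In particular $|T(\zeta,\zeta)|=|g(\zeta)|\le A$ for $\zeta\in Z$.

We apply Lemma~\ref{lem:max} to $\phi$, and also to the function equal to $-\phi$ on $[a,b)$ and to $0$ on $[b,\infty)$. For the latter, $T(s,\xi)$ is replaced by $-T(s,\xi)-\ell(b-\xi)^{-\alpha}/\Gamma(1-\alpha)$, which is again at most $A$ when $s=\xi\in Z$. Since $\Gamma(1-\alpha)\ge1$, we obtain
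\begin{equation}
\label{eq:T}
-A-\ell\,(b-\zeta)^{-\alpha}\le T(\zeta,\xi)\le A,\qquad \zeta\in Z,\quad a\le\xi\le\zeta .
\end{equation}

Passing to a subinterval of $[x,z]$ only strengthens the conclusions. We may thus assume that $\phi(z)=0$ and $|\phi|\le h$ on $[x,z]$, with $\phi(x)=h$ in case (a) and $\phi(x)=-h$ in case (b). Splitting the integral \eqref{eq:g} at $z$ gives ${}_\xi D_z^\alpha\phi(\xi)=g(\xi)+T(z,\xi)$ for $\xi<z$. Hence
\[
\phi(x)=\frac1{\Gamma(\alpha)}\int_x^z\frac{g(\xi)+T(z,\xi)}{(\xi-x)^{1-\alpha}}\,d\xi .
\]
As $|g|\le A$ on $[x,z]$, both (a) and (b) follow from \eqref{eq:T}.

In the general case, extend $g$ by zero, mollify it to get $g_\eps$, and define $\lambda_\eps$ from $g_\eps$ with the same $\gamma$. Then $\lambda_\eps-\lambda\to0$ uniformly. The map $\lambda:[a,b]\to[-\infty,\infty]$ is continuous, so the sets $\{|\lambda|\le\ell+\frac52\}$ and $\{|\lambda|\ge\ell+3\}$ are compact and disjoint. For small $\eps$ it follows that $|g_\eps|\le A$ wherever $|\lambda_\eps|\le\ell+2$. Apply the smooth case with $\ell\pm\delta$ and $h-2\delta$ in place of $\ell$ and $h$, and let $\delta\to0$. Finally, the hypotheses are symmetric under $\lambda\mapsto-\lambda$.
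\end{proof}

\subsection{The convexified problem}

Define
\[
H(x,y,\ell)=\max_{v\in\R}\,\left[\ell v-L(x,y,v)\right],
\qquad
L^{**}(x,y,v)=\max_{\ell\in\R}\,\left[\ell v-H(x,y,\ell)\right].
\]
By \eqref{eq:H}, $H$ is locally Lipschitz and $H(x,y,0)\le C_0$. It is superlinear in $\ell$, uniformly for bounded $y$. It is also strictly convex in $\ell$. Indeed, if it were affine on an interval, a maximizer $v$ for an interior point would be a maximizer for every $\ell$ in the interval, giving $L_v(x,y,v)=\ell$ for all of them.

Consequently the convex envelope $L^{**}$ is continuous and has a continuous derivative $L^{**}_v$, equal to the unique maximizing $\ell$. It satisfies the lower bound in \eqref{eq:H}, and $L^{**}_v\to\pm\infty$ as $v\to\pm\infty$, uniformly for bounded $y$. The corresponding functional $J^{**}$ attains its minimum on $\A$.

\begin{lemma}
\label{lem:relaxed}
Let $y$ minimize $J^{**}$ on $\A$, and let $u=\D y$. Then $L^{**}_v(x,y,u)$ coincides a.e.\ with a continuous function $\lambda:[a,b]\to[-\infty,\infty]$.
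\end{lemma}

\begin{proof}
\emph{Step 1: approximation.} Let $H_k$ be the convolution of $H$ in the variable $y$ with a nonnegative mollifier. Choose its radius at most $1/k$, and so small that $|H_k-H|\le1/k$ for $|y|,|\ell|\le k$. Put
\[
L_k(x,y,v)=\max_{|\ell|\le k}\,\left[\ell v-H_k(x,y,\ell)\right]\ge-C_0 .
\]
The maximizing $\ell$ is unique. Hence $L_k$ is $C^1$ in $(y,v)$, with $\partial_vL_k=\ell$ and $\partial_yL_k=-\partial_yH_k(x,y,\ell)$. Both derivatives are bounded for bounded $y$. By compactness, the functional
\[
F_k[z]=\int_a^b\left[L_k(x,z,\D z)+(z-y)^2\right]dx+\left(\|\D z\|_p^p-\|u\|_p^p\right)_+^2
\]
has a minimizer $y_k\in\A$. Write $u_k=\D y_k$. Since
\begin{equation}
\label{eq:upper}
F_k[y_k]\le F_k[y]\le J^{**}[y]+o(1),
\end{equation}
the $u_k$ are bounded in $L^p$. Along a subsequence, $y_k\to\bar y$ uniformly and $u_k\rightharpoonup\D\bar y$.

Fix $m$. For large $k$ we have $L_k\ge\max_{|\ell|\le m}[\ell v-H]-1/k$ along $y_k$. Lower semicontinuity, followed by monotone convergence as $m\to\infty$, gives
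\[
\liminf_{k\to\infty}\int_a^bL_k(x,y_k,u_k)\,dx\ge J^{**}[\bar y]\ge J^{**}[y].
\]
By \eqref{eq:upper}, both penalty terms tend to zero. Thus $\bar y=y$ and $\kappa_k:=2p\,(\|u_k\|_p^p-\|u\|_p^p)_+\to0$.

\emph{Step 2: the approximate momenta.} The functional $F_k$ is G\^ateaux differentiable with respect to $\D z\in L^p$, and the condition at $b$ is a single continuous linear constraint. Put $\ell_k=\partial_vL_k(x,y_k,u_k)$. The multiplier rule gives $\gamma_k\in\R$ such that, a.e.,
\[
\ell_k+\kappa_k|u_k|^{p-2}u_k=\lambda_k:=\gamma_k(b-x)^{\alpha-1}+\Ir g_k,
\qquad
g_k=\partial_yH_k(x,y_k,\ell_k)-2(y_k-y)\in L^\infty .
\]
By the definition of $\ell_k$,
\begin{equation}
\label{eq:argmax}
\ell_ku_k-H_k(x,y_k,\ell_k)\ge\ell u_k-H_k(x,y_k,\ell),\qquad|\ell|\le k .
\end{equation}
Taking $\ell=0$ and using superlinearity, and then taking $\ell=\ell_k\pm1$, we find
\begin{equation}
\label{eq:bounds}
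|u_k|\le M\ \Longrightarrow\ |\ell_k|\le C(M),
\qquad
|\ell_k|\le M\le k-1\ \Longrightarrow\ |u_k|\le C(M),
\end{equation}
with $C(M)$ independent of $k$ and $x$.

Where $\ell_ku_k\ge0$ we have $|\ell_k|\le|\lambda_k|$. Elsewhere \eqref{eq:argmax} gives $H_k(x,y_k,\ell_k)\le C_0$, so $\ell_k$ is bounded. Hence $|\ell_k|\le|\lambda_k|+C$. As $H$ is locally Lipschitz, there is a nondecreasing function $\Theta$, independent of $k$, such that $|g_k|\le\Theta(|\lambda_k|)$ a.e.

\emph{Step 3: passage to the limit.} Suppose that the arctangents of two numbers differ by at least $\eps$. Then the interval between the numbers contains an interval $[\ell,\ell+h]$ or $[-\ell-h,-\ell]$, where $0<\ell\le M$ and where $M$ and $h\in(0,1]$ depend only on $\eps$. By Lemma~\ref{lem:cross}, the functions $\arctan\lambda_k$ are therefore equicontinuous on compact subsets of $[a,b)$. Along a subsequence they converge locally uniformly to $\arctan\lambda$, where $\lambda:[a,b)\to[-\infty,\infty]$ is continuous.

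By \eqref{eq:bounds}, $|u_k|\to\infty$ a.e.\ on $\{|\lambda|=\infty\}$. This set is therefore null, by Fatou's lemma. On a compact subset of $\{|\lambda|<\infty\}$, the functions $\lambda_k$, $\ell_k$ and $u_k$ are uniformly bounded for large $k$. So $\ell_k\to\lambda$ in $L^\infty$ there. Passing to the weak limit in \eqref{eq:argmax}, we get $\lambda u-H(x,y,\lambda)\ge\ell u-H(x,y,\ell)$ a.e., for every rational $\ell$. Thus $\lambda=L_v^{**}(x,y,u)$ a.e.

It remains to show that $\lambda$ has a limit at $b$. If not, then after a change of sign if necessary there are $\ell>0$ and $h\in(0,1]$ with
\[
\liminf_{x\to b}\lambda(x)<\ell<\ell+h<\limsup_{x\to b}\lambda(x).
\]
We can then find $x<z$ arbitrarily close to $b$ such that $\lambda_k(z)<\ell$ and $\lambda_k(x)>\ell+h$ for large $k$. This contradicts Lemma~\ref{lem:cross}(a).
\end{proof}

For $y$ and $\lambda$ as in Lemma~\ref{lem:relaxed}, put
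\begin{equation}
\label{eq:sets}
E^\pm=\{x\in[a,b]:\lambda(x)=\pm\infty\},\qquad E=E^+\cup E^-,\qquad\Omega=[a,b]\setminus E .
\end{equation}
The sets $E^+$ and $E^-$ are compact, disjoint and null. After a change on a null set, $u$ is locally bounded on $\Omega$ and tends to $\pm\infty$ at each point of $E^\pm$.

We cannot ask the derivative of a variation to vanish near $E$, but we can prescribe its sign there. Given $s\in\Omega\cap(a,b)$, call $\eta\in C_c^\infty(\Omega\cap(s,b))$ \emph{inward} if
\[
\D\eta<0\ \text{ on }E^+\cap(s,b],\qquad \D\eta>0\ \text{ on }E^-\cap(s,b].
\]
By Lemma~\ref{lem:nonlocal}(b), inward variations exist in $C_c^\infty(s,t)$ whenever $[s,t]\subset\Omega\cap(a,b)$. If $\eta$ is inward, then on every sufficiently small relatively open neighbourhood $N$ of the compact set $E\cap(s,b]$,
\begin{equation}
\label{eq:inward}
\inf_N|\D\eta|>0,
\qquad
L^{**}_v(x,y(x),v)\,\D\eta(x)<0\quad\text{for a.e. }x\in N\text{ and }|v-u(x)|\le1 .
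\end{equation}
This remains true, with a smaller $N$, if $y$ and $u$ are changed by bounded functions.

\begin{lemma}
\label{lem:relax}
We have $\inf_\A J=\min_\A J^{**}$.
\end{lemma}

\begin{proof}
Clearly $J^{**}\le J$. Let $z_0$ minimize $J^{**}$, with associated sets \eqref{eq:sets}. Write $\Omega\cap(a,b)$ as a union of nonoverlapping compact intervals $Q_1,Q_2,\dots$. Let $J_j$ be the functional with integrand $L$ on $Q_1\cup\dots\cup Q_j$ and $L^{**}$ elsewhere, so that $J_0=J^{**}$. Fix $\eps>0$ and put $\eps_j=2^{-j}\eps$. We construct $z_j\in\A$ such that $\D(z_j-z_{j-1})$ is bounded and
\begin{equation}
\label{eq:step}
|\D(z_j-z_{j-1})|\le\eps_j\ \text{ outside }Q_j,
\qquad
J_j[z_j]\le J_{j-1}[z_{j-1}]+\eps_j .
\end{equation}

Write $z=z_{j-1}$, $u=\D z$ and $Q_j=[s,t]$. Choose $t'\in(s,t)$ with $\int_{t'}^t(L-L^{**})(x,z,u)\,dx\le\eps_j/2$. For $x\in[s,t']$, let $v_1(x)\le u(x)\le v_2(x)$ be the nearest points at which $L(x,z(x),\cdot)$ and $L^{**}(x,z(x),\cdot)$ agree. These functions are measurable and bounded, and $L^{**}$ is affine between them. Write $u=\sigma v_1+(1-\sigma)v_2$ with $0\le\sigma\le1$, and take sets $S_m\subset[s,t']$ whose indicator functions converge weakly$^*$ to $\sigma$. Let $w_m$ equal $v_1-u$ on $S_m$, $v_2-u$ on $[s,t']\setminus S_m$, and zero elsewhere. The $w_m$ are uniformly bounded, $w_m\rightharpoonup0$, and
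\begin{equation}
\label{eq:chatter}
\int_s^{t'}L(x,z,u+w_m)\,dx\longrightarrow\int_s^{t'}L^{**}(x,z,u)\,dx .
\end{equation}

Let $\chi$ be smooth, equal to $1$ near $[a,t']$ and to $0$ near $[t,b]$. Then $\chi\,\Il w_m\to0$ uniformly. Also $(\chi-1)\,\Il w_m\to0$ in $C^1([a,b])$, because the supports of $\chi-1$ and $w_m$ are separated. Hence $\D(\chi\,\Il w_m)=w_m+r_m$ with $r_m\to0$ uniformly. Take an inward $\eta_*\in C_c^\infty(s,t)$ and set
\[
z_j=z+\chi\,\Il w_m+\delta\eta_* .
\]
We choose first $\delta>0$ small and then $m$ large.

Nothing changes on $[a,s]$. Let $N\subset(t,b]$ be as in \eqref{eq:inward} for $z$ and $\eta_*$, and disjoint from $Q_1,\dots,Q_j$. On $N$ we have $z_j=z$. There the change $r_m+\delta\D\eta_*$ of the derivative has the sign of $\D\eta_*$ and modulus at most $1$, so the integrand $L^{**}$ does not increase. On the compact set $[s,b]\setminus N\subset\Omega$ all arguments of the integrands stay bounded. Uniform continuity and \eqref{eq:chatter} now give \eqref{eq:step}.

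By \eqref{eq:step}, the functions $\D z_j$ converge a.e., and by the lower bound in \eqref{eq:H} they are bounded in $L^p$. So they converge weakly to their pointwise limit, and $z_j\to z_\infty\in\A$ uniformly. Since the $Q_j$ cover almost all of $[a,b]$, Fatou's lemma yields $J[z_\infty]\le\liminf J_j[z_j]\le J^{**}[z_0]+\eps$.
\end{proof}

\subsection{The main theorem}

\begin{theorem}
\label{thm:main}
Let $n=1$ and let $L$ satisfy \eqref{eq:H}. Let $y$ be a minimizer of problem \eqref{eq:P}, and $u=\D y$.
\begin{enumerate}
\item[\emph{(i)}] The momentum $L_v(x,y,u)$ coincides a.e.\ with a continuous function $\lambda:[a,b]\to[-\infty,\infty]$. The sets $E^\pm$ in \eqref{eq:sets} are compact and null. After a change on a null set, $u$ is locally bounded on $\Omega$ and tends to $\pm\infty$ at each point of $E^\pm$.
\item[\emph{(ii)}] For a.e.\ $x\in[a,b]$ the Weierstrass and Legendre conditions hold:
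\[
L(x,y,v)\ge L(x,y,u)+L_v(x,y,u)\,(v-u)\quad\text{for all }v\in\R,
\qquad
L_{vv}(x,y,u)\ge0 .
\]
\item[\emph{(iii)}] We have $\lambda\in L^1(s,b)$ for every $s>a$. There is a unique signed Radon measure $\nu$ on $(a,b]$, concentrated on $E$, such that
\begin{equation}
\label{eq:EL}
L_y(x,y,u)+\Dr\lambda(x)=c_\alpha\int_{(x,b]}\frac{d\nu(t)}{(t-x)^{1+\alpha}}
\end{equation}
in the sense of distributions on $\Omega\cap(a,b)$. It is nonnegative on $E^+$ and nonpositive on $E^-$.
\item[\emph{(iv)}] If $L\in C^\infty$ and $L_{vv}>0$ everywhere, then $u:[a,b]\to[-\infty,\infty]$ is continuous and $y\in C^\infty(\Omega\cap(a,b))$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:relax}, $J^{**}[y]\le J[y]=\min J^{**}$. So $y$ minimizes $J^{**}$, and $L(x,y,u)=L^{**}(x,y,u)$ a.e. At such points the tangent line to $L^{**}(x,y,\cdot)$ at $u$ supports $L(x,y,\cdot)$ at $u$. This proves (ii) and shows that $L_v=L_v^{**}$ along $y$. Part (i) then follows from Lemma~\ref{lem:relaxed}.

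To prove (iii), fix $s\in\Omega\cap(a,b)$ and an inward variation $\eta$, and let $w=\D\eta$. Take $N\subset(s,b]$ as in \eqref{eq:inward} and disjoint from the support of $\eta$. Since $y$ minimizes $J^{**}$ and $L^{**}\le L$, for $\eps>0$ we have
\[
0\le\int_{[s,b]\setminus N}\frac{L(x,y+\eps\eta,u+\eps w)-L(x,y,u)}{\eps}\,dx
+\int_N\frac{L^{**}(x,y,u+\eps w)-L^{**}(x,y,u)}{\eps}\,dx .
\]
Let $\eps\downarrow0$. The first integrand converges boundedly to $L_y\eta+\lambda w$. The second is eventually nonpositive by \eqref{eq:inward}, and it decreases to $\lambda w$ by convexity. Monotone convergence shows that $\lambda w\in L^1(N)$. Hence $\lambda\in L^1(s,b)$, and the linear functional
\[
\mathcal F(\eta)=\int_s^b\left[L_y(x,y,u)\,\eta+\lambda\,\D\eta\right]dx,
\qquad \eta\in C_c^\infty(\Omega\cap(s,b)),
\]
is nonnegative on inward variations.

Put $E_s=E\cap(s,b]$. If $E_s$ is empty, every variation is inward and $\mathcal F=0$. Otherwise define $S\eta\in C(E_s)$ by $S\eta=\mp\D\eta$ on $E^\pm$. Thus $\eta$ is inward exactly when $S\eta>0$. By Lemma~\ref{lem:nonlocal}(b), $S$ has dense range. Choose $\eta_*$ with $S\eta_*\ge1$. For $M>\|S\eta\|_\infty$ the variations $M\eta_*\pm\eta$ are inward, so
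\[
|\mathcal F(\eta)|\le\mathcal F(\eta_*)\,\|S\eta\|_\infty .
\]
Therefore $\mathcal F(\eta)=\int S\eta\,d\mu_s$ for a unique measure $\mu_s$ on $E_s$, and $\mu_s\ge0$. By uniqueness these measures are consistent as $s\downarrow a$ in $\Omega$. Setting $\nu=\pm\mu_s$ on $E^\pm\cap(s,b]$, we obtain $\mathcal F(\eta)=-\int\D\eta\,d\nu$. By \eqref{eq:tail} and Fubini's theorem, this is \eqref{eq:EL}.

Under the hypotheses of (iv), $H$ is smooth and $u=H_\ell(x,y,\lambda)$, so $u$ is continuous with values in $[-\infty,\infty]$. The right-hand side of \eqref{eq:EL} is smooth on $U=\Omega\cap(a,b)$. Hence, on $U$, both $\D y$ and $\Dr\lambda$ are smooth functions of $(x,y,\lambda)$.

Now $y-y_a$ and $\lambda\mathbf 1_{(s,b)}$, extended by zero, are the convolutions of their distributional fractional derivatives with the kernels $(\pm x)_+^{\alpha-1}/\Gamma(\alpha)$. These kernels are smooth away from the origin. Locally, convolution with them maps $L^\infty$ into the H\"older--Zygmund class $\mathcal C^\alpha$, and $\mathcal C^\sigma$ into $\mathcal C^{\sigma+\alpha}$ for $\sigma>0$. These classes are preserved by composition with smooth functions. By induction, $y,\lambda\in\mathcal C^{j\alpha}_{\rm loc}(U)$ for every $j\ge1$.
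\end{proof}

\begin{remark}
The theorem also holds if $y$ minimizes $J$ only among the $z\in\A$ with $\|z-y\|_\infty\le\delta$. Indeed, take a smooth $\rho(x,z)\ge0$ that vanishes near the graph of $y$ and is positive for $|z-y(x)|\ge\delta$. By compactness, $y$ is a global minimizer for $L+M\rho$ when $M$ is large.
\end{remark}

\begin{remark}
If $|L_v|\le C(1+|L|)$ for bounded $y$, then $\nu=0$. In that case Gronwall's inequality and dominated convergence allow us to differentiate $J[y+\eps\eta]$ at $\eps=0$ for every $\eta\in C_c^\infty(\Omega\cap(a,b))$.
\end{remark}


\section{Counterexamples}
\label{sec:4}

We now show that Theorem~\ref{thm:main} does not extend to systems, that the measure $\nu$ cannot be omitted, and that weak local minimality is not enough.

Fix a smooth convex function $\theta$ with $\theta=0$ on $(-\infty,0]$, $\theta>0$ on $(0,\infty)$ and $\theta(s)\ge s-1$. When a function $y^*\in\A$ is given and $y\in\A$ is a competitor, we write
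\[
u^*=\D y^*,\qquad\eta=y-y^*,\qquad w=\D\eta .
\]
The next lemma forces all competitors of bounded energy to follow $y^*$ through a singular point.

\begin{lemma}
\label{lem:pin}
Let $n\ge1$, $a<c<d<b$ and $y^*\in\A$, and suppose that the first component $u_1^*(x)$ tends to $+\infty$ as $x\to d$. Let $K>0$, and let $\eps(x)$ be positive and continuous on $[c,b]\setminus\{d\}$. Then there is a smooth function $P(x,y,v)\ge0$, convex in $v$ and vanishing when $x\le c$ or $y=y^*(x)$, with the following property. If $y\in\A$ satisfies
\[
\|\D y\|_p\le K,\qquad\int_a^bP(x,y,\D y)\,dx\le K,
\]
then $|\eta(x)|\le\eps(x)$ on $[c,b]\setminus\{d\}$.
\end{lemma}

\begin{proof}
We may take $d=0$, and we consider only competitors with $\|\D y\|_p\le K$. Choose $B>0$ such that all of them satisfy $|\eta(x)|\le B|x|$ on $[a,c]$. Put $m=4B(b-a)^{1-\alpha}/\Gamma(2-\alpha)$. Choose $r_k\downarrow0$ such that $[-2r_1,2r_1]\subset(c,b)$ and $u_1^*\ge k+m+1$ a.e.\ on $(-2r_k,2r_k)$. Let $\rho(x,y)\ge0$ be a smooth function whose zero set is exactly the union of $\{x\le c\}$ and the graph of $y^*$. Define
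\[
P_0=\rho(x,y),\qquad P_k=\rho(x,y)\,\theta(v_1-k)\quad(k\ge1),
\]
and consider the condition
\begin{equation}
\label{eq:Hk}
|\eta(x)|\le B\max(|x|,r_k),\qquad a\le x\le b .
\end{equation}

\emph{Claim: if $k\ge1$, \eqref{eq:Hk} holds and $\int P_k\,dx=0$ along $y$, then $\eta=0$ on $[-r_k,r_k]$.}

Write $r=r_k$ and $O=\{x\in(-2r,2r):\eta(x)\ne0\}$. Then $w_1\le-m-1$ a.e.\ on $O$. We shall use the following fact three times.

\begin{quote}
$(*)$ Let $\psi$ be $4B$-Lipschitz, and suppose that $\eta_1-\psi$ attains its maximum over $[a,x_0]$ at $x_0$. Then $O$ contains no interval $(x_0-h,x_0)$.
\end{quote}

To see this, extend $\psi$ by a constant to the left of $a$. Then $\eta_1(x_0)-\eta_1(x_0-s)\ge-4B\min(s,b-a)$ for all $s>0$. So the left-hand side of \eqref{eq:trunc}, for $\eta_1$ at $x_0$, is at least $-m$. If $O$ contained such an interval, the right-hand side would have upper limit at most $-m-1$ as $\delta\to0$.

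Take first $\psi=2B(-x-r)_+$. By \eqref{eq:Hk}, $\eta_1\le\psi$ on $[a,-2r]$. At a positive maximum of $\eta_1-\psi$ over $[a,2r]$ we would have $\eta_1>0$, contrary to $(*)$. Hence $\eta_1\le\psi$ on $[a,2r]$.

Suppose now that a component $(s,t)$ of $O$ meets $[-r,r]$. If $t<2r$, then $\eta_1(t)=0=\psi(t)$, again contrary to $(*)$. Hence $O\supset(r,2r)$.

Finally take $\psi=B(5r-4x)$. By \eqref{eq:Hk}, $\eta_1-\psi$ is nonpositive on $[a,r]$ and positive at $2r$. Its maximum over $[a,2r]$ is thus attained in $(r,2r]$, contrary to $(*)$. This proves the claim.

Let $\eps_0$ be the minimum of $\eps$ on $[c,b]\setminus(-r_1,r_1)$, and $\eps_k$ its minimum on $\{r_{k+1}\le|x|\le r_k\}$. By compactness there is $\delta_0>0$ such that $\int P_0\,dx\le\delta_0$ implies $|\eta|\le\min(Br_1,\eps_0)$ on $[c,b]$. This gives \eqref{eq:Hk} for $k=1$. By compactness and the claim, there is $\delta_k>0$ such that \eqref{eq:Hk} and $\int P_k\,dx\le\delta_k$ together imply
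\[
|\eta|\le\min(Br_{k+1},\eps_k)\quad\text{on }[-r_k,r_k].
\]
This in turn gives \eqref{eq:Hk} with $k+1$ in place of $k$. The sum $P=\sum_{k\ge0}(K/\delta_k)P_k$ is locally finite, and by induction it has the required property.
\end{proof}

\subsection{Systems}

\begin{theorem}
\label{thm:systems}
Let $n\ge2$, $a<c<b$ and $y_a,y_b\in\R^n$. Let $L_0\in C^\infty$ satisfy \eqref{eq:H} and be convex in $v$ for $x\ge c$. Let $y^*=y_a+\Il u^*$, with $u^*\in L^p(a,c;\R^n)$, be any function on $[a,c]$ such that $\int_a^cL_0(x,y^*,u^*)\,dx<\infty$.

Then there is a smooth $\Lambda(x,y,v)\ge0$, convex in $v$ and vanishing for $x\le c$, such that problem \eqref{eq:P} for $L=L_0+\Lambda$ has a minimizer, and every minimizer coincides with $y^*$ on $[a,c]$.
\end{theorem}

\begin{proof}
Take $d\in(c,b)$ and intervals $U_l=(d-s_l,d+s_l)$ with $\overline U_1\subset(c,b)$ and $s_{l+1}\le s_l/2$. Extend $u^*$ by zero on $(c,d-s_1)$, by
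\[
u^*=l\,\big(1,(-1)^l,\dots,(-1)^l\big)\quad\text{on }U_l\setminus U_{l+1},
\]
and on $(d+s_1,b)$ by the constant vector for which $y^*(b)=y_b$. This vector and $\|y^*\|_\infty$ are bounded independently of $s_2,s_3,\dots$. Hence $\int_a^bL_0(x,y^*,u^*)\,dx<\infty$ if $s_l\to0$ fast enough.

Our $\Lambda$ will vanish along $y^*$. So there is a number $K$, independent of $\Lambda$, such that $J[y]\le J[y^*]$ implies $\|\D y\|_p\le K$ and $\int\Lambda\,dx\le K$.

Let $e_1,\dots,e_n$ be the standard basis of $\R^n$, and put
\[
\mathcal E_l=\left\{e_1,\ (-1)^le_2,\ \dots,\ (-1)^le_n,\ 2(-1)^le_2-e_1\right\}.
\]
Then $e\cdot u^*=l$ on $U_l\setminus U_{l+1}$ for each $e\in\mathcal E_l$. Take nonzero functions $0\le\chi_l\in C_c^\infty(d+s_{l+1},d+s_l)$ and define
\[
W_k(x,v)=\sum_{l\ge k}\chi_l(x)\sum_{e\in\mathcal E_l}\theta(e\cdot v-l).
\]
The term of index $l$ vanishes for $|v|\le l/3$. Thus $W_k$ is smooth and convex in $v$, and it vanishes for $|v|\le k/3$ and along $y^*$.

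Suppose that $\eta=0$ on $U_k$ and that $\int W_k\,dx=0$ along $y$. By \eqref{eq:tail}, $w$ is real analytic on $U_k$. Moreover, $e\cdot w\le0$ on $\{\chi_l>0\}$ for all $l\ge k$ and $e\in\mathcal E_l$. For $j\ge2$ the signs imposed on $w_j$ alternate with $l$. So $w_j$ has zeros accumulating at $d$ and vanishes on $U_k$. The first and last vectors of $\mathcal E_l$ then force $w_1=0$ on an open set, and hence on $U_k$. By Lemma~\ref{lem:nonlocal}(a), $\eta=0$ on $[a,d]$.

By compactness there is therefore $\eps_k>0$ such that
\[
\|\D y\|_p\le K,\quad\sup_{U_k}|\eta|\le\eps_k,\quad\int_a^b W_k\,dx\le\eps_k
\qquad\Longrightarrow\qquad\sup_{[a,d]}|\eta|\le\frac1k .
\]
Apply Lemma~\ref{lem:pin} with a function $\eps(x)$ that is at most $\eps_k$ on $U_k\setminus\{d\}$ for every $k$, and put
\[
\Lambda=P+\sum_{k\ge1}\frac K{\eps_k}\,W_k .
\]
The sum is locally finite. Every $y\in\A$ with $J[y]\le J[y^*]$ satisfies the three conditions above for all $k$, and hence equals $y^*$ on $[a,d]$. Since $L$ is convex in $v$ for $x\ge c$, compactness shows that $J$ attains its minimum among these functions.
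\end{proof}

\begin{example}
Take $L_0=(1+|v|^2)^p$ and a function $u^*\in L^{2p}(a,c;\R^n)$ that is essentially unbounded on every subinterval. Then $L$ is smooth and coercive, and $L_{vv}$ is uniformly positive definite. Yet the singular set of every minimizer contains $[a,c]$, and $c$ may be arbitrarily close to $b$. For $\alpha=1$ this is impossible by \cite{CV}.
\end{example}

\begin{example}
Take $L_0=(1+|v|^2)^p-(p+1)\beta(x)|v|^2$, where $\beta$ is smooth, equal to $1$ on $[a,c']$ for some $c'\in(a,c)$, and equal to $0$ on $[c,b]$. Let $u^*=0$. Every minimizer is constant on $[a,c]$, and along it $L_{vv}=-2\,\mathrm{Id}$ on $[a,c']$. Thus a global minimizer violates the Legendre condition on an interval where it is constant.
\end{example}

\subsection{The measure in the Euler--Lagrange equation}

\begin{theorem}
\label{thm:defect}
Let $n=1$ and $a<d<b$. There are boundary data and a smooth Lagrangian satisfying \eqref{eq:H}, with $L_{vv}\ge1$, for which problem \eqref{eq:P} has a minimizer with $E=\{d\}$ and with $\nu$ equal to the unit mass at $d$. This minimizer is smooth on $(a,d)$ and satisfies the usual equation $L_y+\Dr L_v=0$ at no point of $(a,d)$.
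\end{theorem}

\begin{proof}
Fix $c\in(a,d)$ and $\chi\in C_c^\infty(c,b)$ with $0\le\chi\le1$ and $\chi=1$ near $d$. Let $q(x)=c_\alpha(d-x)^{-1-\alpha}$ for $x<d$ and $q(x)=0$ for $x>d$. Put
\[
g_0=\chi\,|x-d|^{-\alpha}+(1-\chi)\,q,
\qquad
g=g_0-q=\chi\left(|x-d|^{-\alpha}-q\right),
\qquad
\lambda=\Ir g_0 .
\]
The function $\lambda$ is smooth away from $d$ and tends to $+\infty$ logarithmically as $x\to d$. Let $\Phi(v)=(1+v^2)^p$, so that $\Phi''\ge2$. Define $u^*=(\Phi')^{-1}(\lambda)$ and $y^*=\Il u^*$, with boundary data $y_a=0$ and $y_b=y^*(b)$. Then $\int\Phi(u^*)\,dx<\infty$, and $y^*$ is smooth on $(a,b)\setminus\{d\}$.

Take smooth functions $\beta$ and $\tau$ such that $0\le\beta\le1$, $\beta=0$ on $(-\infty,-2]$, $\beta=1$ on $[-1,\infty)$, $|\tau|\le2$, and $\tau(s)=s$ on $[-1,1]$. With $\eps(x)=\eps_0(x-d)^2$, set
\[
G=-g(x)\,\beta\big(v-u^*(x)\big)\,\eps(x)\,\tau\Big(\frac{y-y^*(x)}{\eps(x)}\Big),
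\qquad
W=\chi(x)\,\theta\Big(\frac{v-u^*(x)}{|x-d|}\Big).
\]
For bounded $v$ both functions vanish when $x$ is near $d$, so they extend smoothly by zero to $x=d$. Choose $\eps_0>0$ so small that $|g|\eps$, $|G|$ and $|G_{vv}|$ are all at most $1$. Let
\[
L=\Phi(v)+G+W+P,
\]
where $P$ is given by Lemma~\ref{lem:pin} for this $\eps(x)$. Since $G\ge-1$ and $J[y^*]=\int\Phi(u^*)\,dx$, we can fix $K$ beforehand so that the lemma applies to every $y$ with $J[y]\le J[y^*]$. Clearly $L$ satisfies \eqref{eq:H} and $L_{vv}\ge1$.

Let $J[y]\le J[y^*]$. Then $|\eta|\le\eps$ on $[c,b]$. Also $\int W\,dx<\infty$, so $w_+/|x-d|$ is integrable. Apply \eqref{eq:trunc} at $x=d$ and let $\delta\to0$. The left-hand side tends to $-\int q\eta\,dx$. The right-hand side has nonpositive upper limit, by dominated convergence applied to $w_+$. Hence $\int q\eta\,dx\ge0$.

Along $y$ we have $G=-g\,\beta(w)\,\eta$. Moreover $|g\eta|\,(1-\beta(w))\le w^2$, because the left-hand side is at most $1$ and vanishes for $w\ge-1$. Therefore
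\[
L(x,y,u^*+w)\ge\Phi(u^*)+\lambda w+w^2-g\,\beta(w)\,\eta\ge\Phi(u^*)+\lambda w-g\eta .
\]
Fubini's theorem gives $\int\lambda w\,dx=\int g_0\eta\,dx$, so $J[y]-J[y^*]\ge\int q\eta\,dx\ge0$. Thus $y^*$ is a minimizer. Along it $L_v=\lambda$ and $L_y=-g$. Hence $L_y+\Dr\lambda=q$ away from $d$, which is \eqref{eq:EL} with the stated measure.
\end{proof}

\subsection{Weak local minimizers}

The Legendre condition is stated in \cite{LT} for extremals that give a weak local minimum. We understand the latter as a minimum with respect to variations for which $\|\D\eta\|_\infty$ is small. When the derivative of the extremal is unbounded, the condition can fail even for $n=1$.

\begin{example}
Let $a<c<b$, and let $Q_l\subset(c,b)$ be disjoint open intervals converging to $b$, with $|Q_l|\le2^{-l}$. Put $u^*=\sum_l l\,\mathbf 1_{Q_l}$ and $y^*=\Il u^*$, and take the boundary data of $y^*$. Let $\rho$ be as in the proof of Lemma~\ref{lem:pin}. Take nonzero $0\le\chi_l\in C_c^\infty(Q_l)$, and $0\le\omega\in C_c^\infty(\R)$ with $\omega=1$ on $[-1,1]$. Define
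\[
R_l=\chi_l(x)\,\omega(v-l)\left[(v-l)^2+\rho(x,y)\right].
\]
If $\|w\|_\infty\le1$, then $\int R_l\,dx=\int\chi_l\,(w^2+\rho(x,y))\,dx$. By Lemma~\ref{lem:nonlocal}(a) and compactness, there is $\delta_l>0$ such that, for these competitors, $\int R_l\,dx\le\delta_l$ implies $|\eta|\le1/l$ on $[a,\inf Q_l]$.

With a nonzero $0\le\beta\in C_c^\infty(a,c)$, let
\[
L=\beta(x)\cos v+\sum_{l\ge1}\frac{R_l}{\delta_l}.
\]
The sum is locally finite. If $\|w\|_\infty\le1$ and $J[y]<\infty$, then $\int R_l\,dx\le\delta_l$ for all large $l$, so $y=y^*$. Hence $y^*$ is a strict weak local minimizer. It is an extremal, because $L_y=L_v=0$ along it. Nevertheless $L_{vv}=-\beta$ along $y^*$ on $(a,c)$.

Adding $v^{2N}$ to $L$, with an integer $N\ge\max(2,p/2)$, gives a Lagrangian satisfying \eqref{eq:H}. For it, $y^*$ is still a weak local minimizer that violates the Legendre condition.
\end{example}


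\section{Conclusions}
\label{sec:5}

For scalar fractional problems, coercivity of order $p>1/\alpha$ and smoothness of the Lagrangian suffice for partial regularity and for the Weierstrass and Legendre conditions. These conditions can therefore be applied to any minimizer, without first proving that its fractional derivative is bounded. The Euler--Lagrange equation needs more care, since a singular point can act on all earlier times through the measure in \eqref{eq:EL}.

For systems, the lack of localized variations changes the results themselves. A single singular point can fix the entire past of every minimizer, so some further hypothesis is indispensable. The Lagrangians in Theorem~\ref{thm:systems} are obtained by compactness, and we have not determined the rate of growth in $v$ at which partial regularity for systems breaks down. We also leave open whether the counterexamples can be made autonomous.


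\end{document}
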